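# Geometric Max-Cut in Fixed Dimension in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in $\mathbb R^D$, geometric Max-Cut asks for a bipartition maximizing the total distance between the two sides. The problem is polynomial on the line and NP-hard when $D$ is part of the input. Whether it is NP-hard in the plane, or in any fixed dimension, has been open since the 1990s. We show that it is not, unless NP has quasi-polynomial-time algorithms. There are two results: (a) in a doubling metric of spread $\Delta$, an optimal partition into any fixed number of parts can be found in time $n^{O(\log (n\Delta))}$; (b) for two parts in a normed space of fixed dimension, an optimal cut can be found with $n^{O(\log n)}$ arithmetic operations, whatever the spread. Both algorithms are deterministic and allow prescribed part sizes. They build on the quantization of low-rank projections that Park, Yang, Yun and Shin used for partition functions. A distance matrix need not have low rank, but we prove that the information needed to double the accuracy of an estimate of the optimum lies in $O(\log n)$ projections, each quantized to $O(1)$ levels.

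## 1. Introduction

Splitting a point set so that the distances across the split are large, or equivalently so that the distances within the parts are small, is a basic clustering problem. It is known as geometric Max-Cut, or min-sum 2-clustering. It is NP-hard for general metrics (Fernandez de la Vega & Kenyon, 2001) and for Euclidean distances in unbounded dimension (Ageev et al., 2014). Its complexity in fixed dimension is a long-standing question; see Bern & Eppstein (1996) and Karpinski et al. (2012).

Most algorithmic work concerns approximation. Polynomial-time approximation schemes exist for metric Max-Cut (Fernandez de la Vega & Kenyon, 2001) and for min-sum clustering with a fixed number of parts (Indyk, 1999; Fernandez de la Vega et al., 2003). Coresets are available in fixed dimension (Frahling & Sohler, 2005). These schemes take time exponential in a power of $1/\varepsilon$, so they do not give fast exact algorithms. Exact polynomial-time algorithms are known on the line (Karpinski et al., 2012), and for *squared* Euclidean distances in fixed dimension (Inaba et al., 1994), where the distance matrix has bounded rank. For ordinary distances in the plane, we know of no earlier subexponential exact algorithm.

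Bounded rank also helps in inference. Park et al. (2019) approximate the partition function of a rank-$r$ Ising model by quantizing the projections of a configuration onto $r$ directions. This replaces exponentially many configurations by a table whose size is exponential only in $r$. Koehler et al. (2022) treat models with few eigenvalues outside an interval of length one. Neither result applies to Max-Cut, which is a zero-temperature problem whose coupling matrix is typically of full rank.

**Contribution.** We solve Max-Cut exactly with $n^{O(\log n)}$ arithmetic operations in every normed space of fixed dimension (Theorem 7). The algorithm allows prescribed part sizes and arbitrary linear terms. It therefore also solves Max-Bisection, and the selection of a given number of points with minimum average distance, for which Bender et al. (2008) gave an approximation scheme. For any fixed number of parts and any doubling metric, we obtain an exact algorithm that is quasi-polynomial for polynomial spread, and a $(1-\varepsilon)$-approximation of the maximum cut in time $n^{O(\log(n/\varepsilon))}$ (Theorem 4). We do not obtain polynomial time.

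Our method applies the quantization idea of Park et al. to the *difference* between the optimum and a current guess. Optimality forces this difference to concentrate around a few centers, so a few quantized projections describe it. Several other ingredients have precedents. Estimating local fields and then assigning points greedily is standard for dense problems (Arora et al., 1999; Karpinski & Schudy, 2009). Our swap inequality resembles the Coulomb gap argument of Efros & Shklovskii (1975). Section 3 uses Gromov products and the sampling theorem of Vapnik & Chervonenkis (1971).

## 2. Quantized Search for Bounded Spread

Let $d$ be a metric on $[n]$, $n\ge2$, where distinct points may be at distance zero. It has *doubling dimension* at most $D$ if every subset can be split into at most $2^D$ subsets of at most half its diameter. Points in a $D$-dimensional normed space have doubling dimension $O(D)$. The *spread* $\Delta$ is the diameter $\mathrm{diam}$ divided by the least positive distance.

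We identify points and sets with their indicator vectors. For $a,b\in\mathbb R^n$ and a function $u$ on $[n]$, we write $d(a,b)=\sum_{i,j}a_ib_jd(i,j)$ and $u(a)=\sum_i a_iu(i)$.

A labeling $x\in[q]^n$ has parts $S_\alpha=\{i:x_i=\alpha\}$. It is *feasible* if the parts have prescribed sizes $n_1,\dots,n_q$. Given arbitrary functions $h_\alpha$ on $[n]$, we minimize

$$E(x)=\sum_{\alpha=1}^q\Big(\tfrac12 d(S_\alpha,S_\alpha)+h_\alpha(S_\alpha)\Big)\tag{1}$$

over feasible labelings. Taking $h=0$ and trying all size vectors gives Max-$q$-Cut. For $q=2$, the function $d(S_2,S_2)-d(S_1,S_1)$ is affine in $S_1$, so (1) also covers minimizing $d(S_1,S_1)$ alone.

We fix an optimal labeling $x^*$. All constants depend only on $D$ and $q$, and logarithms are base 2. Running times count arithmetic operations and comparisons on the given values $d(i,j)$ and $h_\alpha(i)$. Bit complexity is discussed in Section 3.3.

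### 2.1 Overall Approach: Searching over Local Fields

The *local fields* of $x$ are $g^x_\alpha(i)=h_\alpha(i)+d(i,S_\alpha)$, and we write $g^*=g^{x^*}$. If passing from $x$ to $y$ changes the indicator of part $\alpha$ by $e_\alpha$, then

$$E(y)-E(x)=\sum_\alpha\Big(g^x_\alpha(e_\alpha)+\tfrac12d(e_\alpha,e_\alpha)\Big).\tag{2}$$

We search for $g^*$. An estimate $\hat g=(\hat g_\alpha)_{\alpha\in[q]}$ is *$R$-accurate* if each error $u=\hat g_\alpha-g^*_\alpha$ satisfies

$$|u(i)-u(j)|\le\sqrt{R\,d(i,j)}\qquad\text{for all }i,j.\tag{3}$$

Let $\mathrm{Dec}(\hat g)$ be a feasible labeling $y$ minimizing $\sum_i\hat g_{y_i}(i)$. This is an assignment problem, so it takes polynomial time.

Our goal is to turn one $R$-accurate estimate into polynomially many estimates, one of which is $R/4$-accurate. To do so we decode $y$ and enumerate quantized descriptions of $g^y-g^*$.

### 2.2 How to Choose and Quantize the Projections

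**Location of the errors.** Put $\rho_t=2q^2R\,4^{-t}$ and $T=\lfloor\log n\rfloor$. The following claim shows that wrongly labeled points thin out quickly away from a few centers.

**Claim 1.** *There is a constant $K\ge1$ with the following property. Let $\hat g$ be $R$-accurate and $y=\mathrm{Dec}(\hat g)$. Then $\{i:y_i\ne x_i^*\}$ can be partitioned into at most $q^q$ sets, called bundles, such that every bundle $U$ satisfies:*

1. *For each $\alpha$, $U$ has equally many points with $y_i=\alpha$ and with $x^*_i=\alpha$.*
2. *$U$ has diameter at most $\rho_0$.*
3. *There are a center $z\in U$ and a partition of $U$ into possibly empty layers $L_0,\dots,L_T$, where $|L_t|\le K2^t$ and $L_t$ lies within distance $\rho_t$ of $z$.*

**Claim 2.** *In the setting of Claim 1, $E(y)\le E(x^*)+2n^2\rho_0$. If $\rho_0$ is smaller than every positive distance, then $y$ is optimal.*

The proofs of all claims and theorems are in the supplementary material.

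**Quantization.** Let $\eta=(2048K^2q^{2q+2})^{-1}$. For $z\in[n]$, greedily choose a maximal set $N(z,t)$ of points within distance $\rho_t$ of $z$ whose pairwise distances exceed $\eta\rho_t$. By doubling, $|N(z,t)|\le M'$ for a constant $M'$.

Our projections are the signed counts of $L_t$ near the points of $N(z,t)$. We quantize them with interval $c_t=\eta2^t/M'$. The candidate estimates are

$$\hat g'_\alpha=g^y_\alpha-\sum_{b=1}^{q^q}\sum_{t=0}^T\sum_{w\in N(z_b,t)}c_t\,k_{b,t,w,\alpha}\,\big(d(\cdot,w)-d(\cdot,z_b)\big),\tag{4}$$

where $z_b\in[n]$ and the $k_{b,t,w,\alpha}$ are integers of absolute value at most $KM'/\eta$.

> **Algorithm 1:** $\mathrm{Refine}(\hat g,R)$
>
> 1. $y\leftarrow\mathrm{Dec}(\hat g)$.
> 2. Output the estimates (4) for all choices of the centers $z_b$ and integers $k_{b,t,w,\alpha}$.

**Claim 3.** *Algorithm 1 runs in time $n^{O(1)}$. If $\hat g$ is $R$-accurate, then at least one output is $R/4$-accurate.*

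The square root in (3) is chosen for this claim. It makes the quantization errors of both the inner and the outer layers form geometric series.

### 2.3 Provable Guarantee

Let $\mathrm{Search}(\hat g,R,r)$ apply Algorithm 1 recursively to depth $r$, dividing $R$ by 4 at each level, and return the decodings of all final estimates.

**Theorem 4.** *Let $d$ have doubling dimension at most $D$, and let $x$ be feasible. Then $\mathrm{Search}(g^x,n^2\,\mathrm{diam},r)$ runs in time $n^{O(r+1)}$, and its best output $y$ satisfies*

$$E(y)\le E(x^*)+4q^2n^4\,4^{-r}\,\mathrm{diam}.$$

*Moreover, $y$ is optimal once $4^r>2q^2n^2\Delta$. In particular, (1) can be minimized exactly in time $n^{O(\log(n\Delta))}$.*

A maximum $q$-cut with $q\ge2$ has value at least $\mathrm{diam}$. Hence $r=O(\log(n/\varepsilon))$ gives a $(1-\varepsilon)$-approximation for any spread.

For doubling metrics, some restriction on the spread is needed. Given a graph on $[n]$, set $d(i,j)=2^i+2^j+\mathbf 1[ij\text{ is an edge}]$ for $i\neq j$. This metric has bounded doubling dimension, since deleting the three largest indices of a set at least halves its diameter. The terms $2^i+2^j$ contribute equally to all bisections, so Max-Bisection in such metrics is NP-hard. The next section must therefore use more than doubling.

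## 3. Quantized Search for Arbitrary Spread

From now on $q=2$ and $d(i,j)=\|p_i-p_j\|$ for points $p_i\in\mathbb R^D$ and an arbitrary norm. A labeling is identified with its first part $S$, and $S^*$ is the fixed optimum. In the analysis we use an Auerbach basis, so that

$$\|v\|_\infty\le\|v\|\le D\|v\|_\infty.$$

The algorithm uses only the distances, and its constants do not depend on the norm.

### 3.1 Overall Approach: From Many Scales to Few

The tree explored by Search becomes too large when there are many scales. We therefore run it for $O(\log n)$ levels at a time. We then discard poor solutions and merge similar ones. Similarity is measured by the transport distance

$$\mathrm{tr}(S,S')=\min_{\pi:S\to S'\text{ bijective}}\ \sum_{i\in S}d(i,\pi(i)),$$

which is computable in polynomial time. Call a feasible $S$ *$\tau$-optimal* if $E(S)\le E(S^*)+\tau$. We need to show that there are few essentially different $\tau$-optimal sets, for every $\tau$.

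### 3.2 Bounding the Number of Near-Optimal Cuts

Let $S,S'$ be $\tau$-optimal. Take $A_1\subseteq S'\setminus S$ and $B_1\subseteq S\setminus S'$ of equal size, and put $f=A_1-B_1$. Both $S+f$ and $S'-f$ are feasible. Since $E(S)$ equals $d(S,S)$ plus an affine function of $S$,

$$E(S+f)+E(S'-f)-E(S)-E(S')=-2\,d(f,\,S'-S-f).$$

The left side is at least $-2\tau$, so

$$d(f,\,S'-S-f)\le\tau.\tag{5}$$

We will show that (5) prevents $S'\setminus S$ and $S\setminus S'$ from being evenly interleaved, except inside one small cube.

A *range* is a set $X=\{v:\phi_l(v)\le\beta_l\text{ for all }l\}$, presented by at most $2D$ linear forms with $|\phi_l(v)|\le\|v\|$. Its enlargement $X^\sigma$ is obtained by replacing each $\beta_l$ with $\beta_l+\sigma$. Let $Q(z,\rho)$ be the closed $\ell_\infty$-cube with center $z$ and radius $\rho$. We present it by the forms $\pm v_l$, so its enlargement is $Q(z,\rho+\sigma)$. Points are counted with multiplicity.

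**Claim 5.** *There are constants $\varepsilon_0\in(0,1/8)$ and $C$ with the following property. Let $A,B\subseteq[n]$ be disjoint sets of size $m\ge1$, let $e=A-B$, and let $\sigma>0$. Suppose that:*

*(i) $d(f,e-f)\le jm\sigma$ whenever $f=A_1-B_1$ with $A_1\subseteq A$, $B_1\subseteq B$ and $|A_1|=|B_1|=j\ge1$;*

*(ii) $|A\cap X|\le|B\cap X^\sigma|+\varepsilon_0m$ for every range $X$.*

*Then some cube of radius $C\sigma$ contains at least $3m/4$ points of $A$ and at least $3m/4$ points of $B$.*

Applying Claim 5 at $O(\log n)$ decreasing sizes gives the bound we need.

**Claim 6.** *There is a constant integer $a\ge1$ such that, for every $\tau>0$, the $\tau$-optimal sets can be partitioned into $n^{O(\log n)}$ classes, each of transport diameter at most $n^a\tau$.*

### 3.3 Provable Guarantee

Let $r$ be the least integer with $4^r\ge192\,n^{a+3}$, so that $r=O(\log n)$.

> **Algorithm 2:** Exact geometric cut
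>
> 1. $\mathcal L\leftarrow\{\text{any feasible set}\}$ and $W\leftarrow n\cdot\mathrm{diam}$.
> 2. Let $\delta$ be the largest value $d(i,j)$ that is at most $W$, allowing $i=j$. If $\delta=0$, return the best of $\mathrm{Dec}(g^S)$, $S\in\mathcal L$.
> 3. $W\leftarrow\min(W,n\delta)$ and $\tau\leftarrow32n^3W/4^r$.
> 4. $\mathcal C\leftarrow\bigcup_{S\in\mathcal L}\mathrm{Search}(g^S,2nW,r)$.
> 5. Delete from $\mathcal C$ every set whose energy exceeds $\min_{\mathcal C}E+\tau$.
> 6. $\mathcal L\leftarrow$ a maximal subfamily of $\mathcal C$ with pairwise transport distances greater than $2n^a\tau$.
> 7. $W\leftarrow W/2$, and go to step 2.

**Theorem 7.** *For $n$ points in any $D$-dimensional normed space, Algorithm 2 minimizes (1) with $q=2$ exactly, using $n^{O(\log n)}$ arithmetic operations and comparisons. In particular, this bound holds for Max-Cut and Max-Bisection.*

If the distances and linear terms are rational, all intermediate numbers have polynomial bit length, because each estimate (4) is rebuilt from the input. Thus, for the $\ell_1$ and $\ell_\infty$ norms, an exact optimum is found in $n^{O(\log n)}\mathrm{poly}(I)$ bit operations, where $I$ is the input length.

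For the Euclidean norm, exact comparisons involve sums of square roots, as is usual in geometric optimization. On a Turing machine we proceed as follows. Given a precision parameter $P$, choose rational vectors $w_{ij}$ with $\|w_{ij}\|_2\le1$ and $\langle w_{ij},p_i-p_j\rangle\ge\|p_i-p_j\|_2-2^{-P}/n^2$. Run Algorithm 2 with the norm

$$\max\Big(\|v\|_\infty,\ \max_{i,j}|\langle w_{ij},v\rangle|\Big).$$

Every distance becomes rational and decreases by at most $2^{-P}/n^2$. We obtain a cut within $2^{-P}$ of the Euclidean optimum in $n^{O(\log n)}\mathrm{poly}(I,P)$ bit operations. So an NP-hardness reduction, even one with an exponentially small gap, would imply $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.

## 4. Conclusion

Quantized projections can solve a full-rank problem exactly when optimality makes the remaining error low-dimensional. For geometric Max-Cut in fixed dimension, this gives a quasi-polynomial algorithm. The constants in the exponents are large, and we make no practical claims. Two questions remain: whether the problem is solvable in polynomial time, and whether the dependence on the spread can be removed for three or more parts.

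---

# Supplementary Material

## A. Proof of Claim 1

**Bundles.** Form a directed multigraph on $[q]$ with an arc $x_i^*\to y_i$ for each $i$ with $x_i^*\ne y_i$. Both labelings are feasible, so in-degrees equal out-degrees, and the arcs decompose into simple cycles. A bundle consists of the points of all cycles with the same cyclic sequence of labels. There are at most $q^q$ bundles, and property 1 is immediate.

Fix a bundle $U$ with label sequence $\alpha_1,\dots,\alpha_s$, where $2\le s\le q$ and indices are cyclic. Then $U=A_1\cup\dots\cup A_s$, where the $A_l$ have equal size and the points of $A_l$ have $x^*_i=\alpha_l$ and $y_i=\alpha_{l+1}$.

**A swap inequality.** Take subsets $A'_l\subseteq A_l$ of common size $j\ge1$, each of diameter at most $\gamma$. Let $\delta$ be the diameter of their union. We claim that

$$\delta\le2q\gamma+q\sqrt{R\delta}/j.\tag{6}$$

Put $f_l=A'_l-A'_{l+1}$. Starting from $x^*$, give the chosen points their labels in $y$. The result is feasible, and part $\alpha_{l+1}$ changes by $f_l$. By (2) and optimality,

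$$\sum_l\Big(g^*_{\alpha_{l+1}}(f_l)+\tfrac12d(f_l,f_l)\Big)\ge0.$$

The reverse move applied to $y$ is also feasible. By the definition of Dec, $\sum_l\hat g_{\alpha_{l+1}}(f_l)\le0$. Subtracting and using (3),

$$-\tfrac12\sum_ld(f_l,f_l)\le\sum_l(g^*_{\alpha_{l+1}}-\hat g_{\alpha_{l+1}})(f_l)\le qj\sqrt{R\delta}.$$

Let $\delta_l$ be the least distance between $A'_l$ and $A'_{l+1}$. Then $-\frac12d(f_l,f_l)\ge j^2(\delta_l-\gamma)$, so $\sum_l\delta_l\le q\gamma+q\sqrt{R\delta}/j$. The triangle inequality gives $\delta\le q\gamma+\sum_l\delta_l$, which proves (6).

Taking $j=1$ and $\gamma=0$ shows that points in different sets $A_l$ are within distance $q^2R$. Two points in the same set are then within distance $2q^2R=\rho_0$. This proves property 2.

**Layers.** We construct nonempty sets $U=U_0\supseteq U_1\supseteq\cdots$, where $U_t$ has diameter at most $\rho_t$. Given $U_t$, split it into at most $M$ cells of diameter at most $\gamma=\rho_t/(32q)$. By doubling, $M$ is a constant. A *piece* is the intersection of a cell with one $A_l$. It is *heavy* if it has at least $j_t=16\cdot2^t$ points.

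Suppose that every $A_l$ has a heavy piece. Let $U_{t+1}$ be the union of all heavy pieces, and let $L_t=U_t\setminus U_{t+1}$. Then $|L_t|\le qMj_t$.

To bound the diameter of $U_{t+1}$, consider two of its points in different sets $A_l$. For each $l$, choose $j_t$ points from one heavy piece of $A_l$, making sure that the two given points are chosen. Since $q\sqrt{R\rho_t}\le2^t\rho_t$, inequality (6) bounds their distance by $\rho_t/16+\rho_t/16=\rho_t/8$. Two points of $U_{t+1}$ in the same $A_l$ are therefore within distance $\rho_t/4=\rho_{t+1}$, as required.

Suppose instead that some $A_l$ has no heavy piece. Every point of this $A_l$ lies in a non-heavy piece at some level $t'\le t$. Hence $|A_l|\le\sum_{t'\le t}Mj_{t'}\le2Mj_t$. All the sets $A_l$ have the same size, so $|U_t|\le2qMj_t$. We put $L_t=U_t$ and stop.

The process stops by level $T$, because $j_T>n$. Choose $z$ in the last set $U_t$. It belongs to all earlier ones, so property 3 holds with $K=32qM$. ∎

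## B. Proof of Claim 2

Let $\lambda\le\rho_0$ be the largest diameter of a bundle, with $\lambda=0$ if there are none. Let $e_\alpha$ be the change in part $\alpha$ from $x^*$ to $y$. By property 1, each $e_\alpha$ is a sum of differences of two points at distance at most $\lambda$. There are at most $n$ such differences over all $\alpha$. Any two of them, $f$ and $f'$, satisfy $|d(f,f')|\le2\lambda$.

The definition of Dec gives $\sum_\alpha\hat g_\alpha(e_\alpha)\le0$. By (2) and (3),

$$E(y)-E(x^*)\le n\sqrt{R\lambda}+n^2\lambda\le2n^2\rho_0.$$

If $\rho_0$ is smaller than every positive distance, then $\lambda=0$ and the middle expression vanishes. ∎

## C. Proof of Claim 3

There are $n^{q^q}$ choices of centers. There are $O(\log n)$ integers, each with $O(1)$ possible values. This gives the running time.

For accuracy, define $e_\alpha$ as in Section B, and let $z_b$ and $L_{b,t}$ be the center and layers of bundle $b$. The entries of $e_\alpha$ sum to zero on each bundle, so

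$$g^y_\alpha-g^*_\alpha=\sum_b\sum_t\sum_{i\in L_{b,t}}e_\alpha(i)\big(d(\cdot,i)-d(\cdot,z_b)\big).$$

Assign each $i\in L_{b,t}$ to a point $w\in N(z_b,t)$ within distance $\eta\rho_t$. Sum $e_\alpha(i)$ over the points assigned to $w$, and round the sum toward zero to a multiple $c_tk_{b,t,w,\alpha}$ of $c_t$. Then $\sum_w|c_tk_{b,t,w,\alpha}|\le K2^t$, so these integers are allowed in (4). Unused indices $b$ receive zero coefficients.

Fix $\alpha$, and let $u_{b,t}$ be the error made on layer $L_{b,t}$. Moving the points changes each value by at most $K2^t\eta\rho_t$. Rounding changes it by at most $M'c_t\rho_t=\eta2^t\rho_t$. Hence

$$\|u_{b,t}\|_\infty\le2K\eta\,2^{-t}\rho_0.$$

Each function $d(\cdot,w)-d(\cdot,z_b)$ is 2-Lipschitz, so $u_{b,t}$ is $4K2^t$-Lipschitz. Therefore

$$|u_{b,t}(i)-u_{b,t}(j)|\le4K\min\big(2^td(i,j),\ \eta2^{-t}\rho_0\big).$$

For $\xi,\zeta\ge0$, summing two geometric series gives $\sum_t\min(2^t\xi,2^{-t}\zeta)\le4\sqrt{\xi\zeta}$. The total error $u$ thus satisfies

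$$|u(i)-u(j)|\le16Kq^q\sqrt{\eta\rho_0\,d(i,j)}=\tfrac12\sqrt{R\,d(i,j)}.\qquad∎$$

## D. Proof of Theorem 4

Each function $g^x_\alpha-g^*_\alpha$ is $n$-Lipschitz, so $g^x$ is $(n^2\,\mathrm{diam})$-accurate. By Claim 3, the search takes time $n^{O(r+1)}$, and some final estimate is $R$-accurate with $R=n^2\,\mathrm{diam}/4^r$. Both conclusions follow from Claim 2 with $\rho_0=2q^2R$. ∎

## E. Proof of Claim 5

Choose the constants in the following order:

$$N=(2D)^D,\qquad\Lambda=4096DN^2,\qquad M=(16D\Lambda)^D,\qquad\nu=32M2^D,$$

$$C_0=32D\nu,\qquad\varepsilon_0=\nu^{-D-1},\qquad C=C_0+1.$$

In particular, $\varepsilon_0\le1/(32N)$.

Let $Q(z,\rho)$ be a cube of least radius containing at least $7m/8$ points of $A$, and translate so that $z=0$. By (ii), $Q(0,\rho+\sigma)$ contains at least $3m/4$ points of $B$. If $\rho\le C_0\sigma$, we are done. We assume $\sigma<\rho/C_0$ and derive a contradiction.

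**Step 1: at most $m/16$ points of $A$ lie outside $Q(0,\Lambda\rho)$.**

Suppose otherwise. Define

$$G(v,w)=\|v\|+\|w\|-\|v-w\|,$$

which is twice the Gromov product at the origin. It satisfies $0\le G(v,w)\le2\min(\|v\|,\|w\|)$. Extend $G$ bilinearly to vectors in $\mathbb R^n$, as we did for $d$. If $f$ and $f'$ both have coordinate sum zero, then $d(f,f')=-G(f,f')$.

Let $A_1$ consist of the points of $A$ outside $Q(0,\rho)$. Its size $j$ satisfies $1\le j\le m/8$. Choose $B_1\subseteq B\cap Q(0,2\rho)$ of size $j$. Put $A_2=A\setminus A_1$ and $B_2=B\setminus B_1$. By (i),

$$G(A_1,B_2)+G(B_1,A_2)-G(A_1,A_2)-G(B_1,B_2)\le jm\sigma.$$

Points of $A_2$ have norm at most $D\rho$, and points of $B_1$ have norm at most $2D\rho$. Hence

$$G(A_1,B_2)\le jm\rho(1+2D+4D)\le Dm^2\rho.\tag{7}$$

Next we bound $G(A_1,B_2)$ from below. Divide each face of $[-1,1]^D$ into cubes of side $1/D$. The cones over these $N$ cubes cover $\mathbb R^D$. One cone contains more than $m/(16N)$ points of $A$ outside $Q(0,\Lambda\rho)$. After permuting and reflecting coordinates, these points lie in

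$$X=\{v:\ v_1\ge\Lambda\rho,\ \ s_lv_1\le v_l\le(s_l+1/D)v_1\ \text{ for }2\le l\le D\},$$

where $[s_l,s_l+1/D]\subseteq[-1,1]$. Dividing the slope inequalities by 2 presents $X$ as a range. By (ii), $X^\sigma$ contains at least $m/(32N)$ points of $B$.

Every $w\in X^\sigma$ has $w_1\ge\Lambda\rho/2>2\rho$, so these points belong to $B_2$. Moreover, $w_l/w_1$ is within $2\sigma/w_1\le1/(2D)$ of the interval $[s_l,s_l+1/D]$.

For $v\in X$ and $w\in X^\sigma$, put $\bar v=v/v_1$, $\bar w=w/w_1$ and $t=\min(v_1,w_1)$. Then $\|\bar v\|,\|\bar w\|\ge1$ and $\|\bar v-\bar w\|\le3/2$. The triangle inequality along $v,\ t\bar v,\ t\bar w,\ w$ gives

$$G(v,w)\ge t\big(\|\bar v\|+\|\bar w\|-\|\bar v-\bar w\|\big)\ge\Lambda\rho/4.$$

Since $G$ is nonnegative on all pairs of points,

$$G(A_1,B_2)\ge\frac m{16N}\cdot\frac m{32N}\cdot\frac{\Lambda\rho}4=2Dm^2\rho.$$

This contradicts (7).

**Step 2: two distant cubes each contain many points of $A$.**

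Tile $Q(0,\Lambda\rho)$ by $M$ closed cubes of side $\rho/(8D)$. Call a cube *heavy* if it contains more than $m/(16M)$ points of $A$. By Step 1, the heavy cubes together contain at least $7m/8$ points of $A$. By the minimality of $\rho$, their union has $\ell_\infty$-diameter at least $2\rho$.

So two heavy cubes $Y,Y'$ are at $\ell_\infty$-distance at least $7\rho/4$. In the given norm, their $\sigma$-enlargements have diameter at most $\rho/4$ and are at distance at least $3\rho/2$.

**Step 3: exchanging between the two cubes violates (i).**

Subdivide $Y$ into $\nu^D$ cubes of side $\rho/(8D\nu)$, which exceeds $2\sigma$. Color them with $2^D$ colors according to the parities of their grid coordinates. Cubes of one color have disjoint $\sigma$-enlargements. Some color covers more than $m/(16M2^D)=2m/\nu$ points of $A$.

For each small cube $X$ of that color, pair as many points of $A\cap X$ as possible with distinct points of $B\cap X^\sigma$. By (ii), this gives at least

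$$2m/\nu-\nu^D\varepsilon_0m=m/\nu$$

disjoint pairs, each of length at most $\rho/(4\nu)$. Keep $j=\lceil m/\nu\rceil$ of them, and now let $A_1\subseteq A$ and $B_1\subseteq B$ denote their endpoints. Obtain $A_1'$ and $B_1'$ from $Y'$ in the same way.

Put $f=A_1-B'_1$ and $f'=A'_1-B_1$. By Step 2, both $-d(f,f)$ and $-d(f',f')$ are at least $j^2(3\rho-\rho/2)\ge2j^2\rho$.

The vector $f+f'$ is a sum of $2j$ differences of paired points, and $d(\cdot,e)$ is $2m$-Lipschitz. Hence $|d(f+f',e)|\le jm\rho/\nu$. Adding (i) for $f$ and for $f'$ gives

$$4j^2\rho\le2jm\sigma+jm\rho/\nu.$$

Since $j\ge m/\nu$ and $\sigma<\rho/C_0$, this implies $4/\nu\le2/C_0+1/\nu<2/\nu$, a contradiction. ∎

## F. Proof of Claim 6

Put $\varepsilon_1=\varepsilon_0/16$. Intersections of at most $2D$ halfspaces in $\mathbb R^D$ have bounded VC dimension. The theorem of Vapnik & Chervonenkis (1971) therefore gives a constant $\kappa$ with the following property. Every finite nonempty multiset in $\mathbb R^D$ has a sample of $\kappa$ of its points, with repetition allowed, such that the fractions of the sample and of the multiset in any range differ by at most $\varepsilon_1$.

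Call two feasible sets *$(\ell,W)$-close* if there is a bijection between them that has total length at most $W$ after at most $\ell$ *exceptional* pairs are ignored. Here $\ell>0$ need not be an integer. We prove the following statement for a constant $\Gamma\ge1$.

**Halving statement.** *Let $W\ge\tau$. A family of pairwise $(\ell,W)$-close $\tau$-optimal sets can be partitioned into $n^{O(1)}$ families of pairwise $(\ell/2,\Gamma W)$-close sets.*

This implies the claim. All feasible sets are pairwise $(n,\tau)$-close. After $\lfloor\log n\rfloor+1$ applications we have $\ell<1$, so no exceptional pairs remain. There are then $n^{O(\log n)}$ classes, each of transport diameter at most $\Gamma^{\log n+1}\tau\le n^a\tau$.

**Signatures.** Fix a member $S_0$ of the family. For each member $S$, fix a bijection $S_0\to S$ witnessing closeness. The *signature* of $S$ records the number of exceptional pairs. If this number is positive, it also records a sample as above of their endpoints in $S_0$, and a sample of their endpoints in $S$. There are at most $(n+1)n^{2\kappa}$ signatures. We show that sets $S,S'$ with the same signature are $(\ell/2,\Gamma W)$-close.

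**Removing the short pairs.** Take a bijection $\pi:S\to S'$ witnessing $(\ell,W)$-closeness. From each point of $S\setminus S'$, follow $\pi$ until it reaches $S'\setminus S$. The resulting paths are disjoint, and $m\le\ell$ of them contain an exceptional pair. Let $B$ and $A$ be the sets of first and last points of these $m$ paths, and put $e=A-B$. Then

$$S'-S=e+w,$$

where $w$ is a sum of differences of pairs of points with total length at most $W$.

If $m\le\ell/2$, we are done. Otherwise set $\sigma=W/(\varepsilon_1\ell)$, so that $m\sigma\ge8W$. We verify the hypotheses of Claim 5.

**Hypothesis (i).** For $f$ as in (i), the function $d(f,\cdot)$ is $2j$-Lipschitz, so $|d(f,w)|\le2jW$. By (5),

$$d(f,e-f)\le\tau+2jW\le3jW\le jm\sigma.$$

**Hypothesis (ii).** For a range $X$, define

$$\psi(v)=\frac1\sigma\int_0^\sigma\mathbf 1[v\in X^t]\,dt.$$

This is the function $1-\max_l(\phi_l(v)-\beta_l)/\sigma$ clipped to $[0,1]$. It is $1/\sigma$-Lipschitz, equals 1 on $X$, and vanishes outside $X^\sigma$.

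Compare both $S$ and $S'$ with $S_0$. Their signatures agree and $\psi$ is an average of indicators of ranges. So the exceptional pairs contribute at most $4\varepsilon_1\ell$ to $|\psi(S')-\psi(S)|$. The other pairs contribute at most $2W/\sigma$. Also, the contribution of $w$ to $\psi(S')-\psi(S)$ is at most $W/\sigma$ in absolute value. Therefore

$$|A\cap X|-|B\cap X^\sigma|\le\psi(A)-\psi(B)\le4\varepsilon_1\ell+3W/\sigma=7\varepsilon_1\ell\le\varepsilon_0m.$$

**A better bijection.** By Claim 5, at least $3m/4$ points of $B$ can be paired with distinct points of $A$ at distance at most $2DC\sigma$. Pair the remaining points of $B$ and $A$ arbitrarily, and declare those pairs exceptional. There are at most $m/4\le\ell/2$ of them.

Add the pairs of $w$ and the identity on $S\cap S'$. This gives a bijection $S\to S'$ whose non-exceptional pairs have total length at most

$$W+2DC\sigma m\le(1+2DC/\varepsilon_1)W.$$

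The halving statement follows with $\Gamma=1+2DC/\varepsilon_1$. ∎

## G. Proof of Theorem 7

We prove two invariants at step 2: some $S\in\mathcal L$ satisfies $\mathrm{tr}(S,S^*)\le W$, and $|\mathcal L|\le n^{O(\log n)}$. Both hold initially.

**Steps 2 and 3.** Every pair in an optimal bijection $S\to S^*$ has length at most $W$, and hence at most $\delta$. Thus $\mathrm{tr}(S,S^*)\le n\delta$, and step 3 preserves the first invariant. If $\delta=0$, then $g^S=g^*$. Claim 2 with $R=0$ shows that the algorithm returns an optimum.

**Step 4.** Each error $u=g^S_\alpha-g^*_\alpha$ is $n$-Lipschitz and bounded in absolute value by $W$. Hence

$$|u(i)-u(j)|\le\min\big(n\,d(i,j),\,2W\big)\le\sqrt{2nW\,d(i,j)},$$

so $g^S$ is $2nW$-accurate. By Claim 3, Search reaches an $R'$-accurate estimate with $R'=2nW/4^r$. Apply Claims 1 and 2 to its decoding $Y\in\mathcal C$, with $\rho_0=8R'$. They give

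$$\mathrm{tr}(Y,S^*)\le8nR'\le\tau,\qquad E(Y)\le E(S^*)+16n^2R'=E(S^*)+\tau.$$

**Steps 5 to 7.** We have $E(S^*)\le\min_{\mathcal C}E\le E(S^*)+\tau$. So $Y$ survives step 5, and every survivor is $2\tau$-optimal. The family selected in step 6 has at most one member in each class given by Claim 6 for the parameter $2\tau$. This proves the second invariant.

By maximality, some selected set is within transport distance $2n^a\tau$ of $Y$. Its distance from $S^*$ is at most

$$3n^a\tau=96\,n^{a+3}W/4^r\le W/2.$$

This proves the first invariant after step 7.

**Running time.** Each round takes $n^{O(\log n)}$ operations, because $|\mathcal L|\le n^{O(\log n)}$ and $r=O(\log n)$. After step 3 we have $W\in[\delta,n\delta]$, and $W$ at least halves between rounds. Each positive distance therefore serves as $\delta$ in at most $\log n+1$ rounds. There are $O(n^2\log n)$ rounds, and the total cost is $n^{O(\log n)}$. ∎
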